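# Optimal Whitening Rate of Coupling-based Normalizing Flows over All Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupling flows with independent random rotations whiten their input, and Draxler, Schnörr and Köthe suggest that each block typically halves the whitening loss. We determine how much can be guaranteed when blocks are trained one at a time and the rotations have *any* data-independent joint distribution. For dimension $D$, depth $L$ and condition number $\kappa$, the optimal worst-case fraction of the loss that remains is asymptotically
$$\psi\big(2^{1-L}\log\min\{\kappa,D/2^L\}\big),\qquad \psi(y)=1-\frac{1-e^{-y}}{y}.$$
Halving therefore sets in only after $\log_2\log\min\{\kappa,D\}$ blocks. The lower bound holds for arbitrary orthogonal matrices, and permutations attain it. Without randomness, no reduction by a constant factor can be guaranteed with fewer than $\lfloor\log_2D\rfloor$ blocks, even if the rotations depend continuously on the data. With $\lceil\log_2D\rceil$ blocks, fixed permutations whiten exactly.

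## 1 Introduction

A normalizing flow must map the covariance of its data to the identity. The part of the maximum likelihood loss that measures this is the *non-Standardness* $\mathcal S$. Draxler, Schnörr and Köthe [1] study coupling blocks that are fitted one after another, each behind an independent Haar rotation. They prove
$$\mathbb E[\mathcal S(\Sigma_L)]\le\gamma(\mathcal S(\Sigma))^L\,\mathcal S(\Sigma).$$
Their rate $\gamma$ is about $1/2$ for small loss, but only $1-O(e^{-2\mathcal S})$ for large loss.

One can try to improve this by a sharper analysis or by better rotations. We find the limit of both. Our contributions are:

- **A lower bound for every sequence of rotations** (Theorem 2). The hard inputs have a single small eigenvalue.
- **A matching construction from permutations** (Theorem 1). It reduces the loss of every covariance by a factor $O(2^{-L}\log D)$. Independent Haar rotations give no such uniform guarantee at any depth (Proposition 1).
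- **The optimal rate with its leading constant** (Theorem 3), which follows from these two bounds.
- **An all-or-nothing threshold at depth $\log_2D$** for deterministic rotations, including continuously data-dependent ones (Theorem 4).

## 2 Related work

The closest work is [1], whose model we adopt. The follow-up [2] compares it with Gaussianization and shows by counting parameters that at least two coupling blocks are needed. Detherage and Shah [3] bound the convergence of related eliminations with uniformly random pivots. We are not aware of an earlier lower bound on the rate that covers all choices of rotations.

When the layers are chosen jointly, a constant number represents every linear map of positive determinant [4], and six suffice [5]. Our lower bounds concern block-wise training and thus separate it from joint training.

Our construction combines two existing ideas. Coupling masks given by binary digits are used in i-flow [6]. The error of a block-wise factorization in random order has been studied for masked diffusion models. In particular, identity (4) below is the Gaussian case of a formula of Lavenant and Zanella [7], see also Chen, Cong and Li [8]. Geometric and randomized block sizes, and error bounds in terms of the total correlation, also come from that literature [7–10]. What we add is that $L$ trained coupling blocks realize such a factorization with $2^L$ parts, and that no rotations do asymptotically better.

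## 3 Coupling blocks and rotation schedules

Let $D$ be even and $L\ge1$. Logarithms are natural unless a base is given. Centered data with covariance $\Sigma\succ0$ and eigenvalues $\lambda_i$ has non-Standardness
$$\mathcal S(\Sigma)=\sum_{i=1}^D s(\lambda_i),\qquad s(\lambda)=\tfrac12(\lambda-1-\log\lambda).$$
Split the coordinates into $D/2$ passive and $D/2$ active ones, and write
$$\mathcal C(A)=A_{pp}\oplus\big(A_{aa}-A_{ap}A_{pp}^{-1}A_{pa}\big).$$
By [1, Proposition 2], the best affine-linear block with rotation $Q_l\in O(D)$ regresses the active on the passive coordinates, and its ActNorm layer then standardizes each coordinate. Starting from $\Sigma_0=\Sigma$,
$$\Sigma_l'=\mathcal C(Q_l\Sigma_{l-1}Q_l^\top),\qquad \Delta_l=\operatorname{Diag}\Sigma_l',\qquad \Sigma_l=\Delta_l^{-1/2}\Sigma_l'\Delta_l^{-1/2}.\tag{1}$$
All our results are about this recursion, which never increases $\mathcal S$.

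For Gaussian data, (1) also describes exact block-wise maximum likelihood training of nonlinear couplings that act increasingly on each active coordinate. Such a block models each active coordinate separately given the passive ones, and the linear block already matches these conditionals. On Gaussian data, our lower bounds thus apply to the full KL loss of such flows.

A *schedule* is a joint distribution of $(Q_1,\dots,Q_L)$. It may depend on $D$, $L$ and a bound $\kappa\in(1,\infty]$ on the condition number, but not on $\Sigma$. The best possible guarantee is
$$R(D,L,\kappa)=\inf_{\text{schedules}}\ \sup_{\substack{\Sigma\ne I,\ \operatorname{tr}\Sigma=D\\ \operatorname{cond}\Sigma\le\kappa}}\frac{\mathbb E[\mathcal S(\Sigma_L)]}{\mathcal S(\Sigma)}.$$

Our hard inputs are, for a unit vector $v$ and finite $\kappa$,
$$\Sigma_{v}\propto\big(I+(\kappa-1)vv^\top\big)^{-1},\qquad \operatorname{tr}\Sigma_v=D.\tag{2}$$
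They have condition number $\kappa$. Among the multiples of a matrix, the one with trace $D$ minimizes $\mathcal S$, so $\mathcal S(\Sigma_v)\le s(1/\kappa)\le\frac12\log\kappa$.

**Proposition 1** (Proof in Appendix A.2). *Let $D\ge4$ and let the rotations be independent and Haar distributed. For every $L$ and $v$, the input (2) satisfies $\mathbb E[\mathcal S(\Sigma_L)]/\mathcal S(\Sigma_v)\to1$ as $\kappa\to\infty$.*

A guarantee that is uniform in $\Sigma$ therefore requires a different schedule.

## 4 Coupling blocks as nested regression

Put $r=2^{L-1}$ and choose integer *cuts*
$$0=c_0\le c_1\le\dots\le c_{2r}=D,\qquad c_{2r-j}=D-c_j.\tag{3}$$
The coordinates in $(c_j,c_{j+1}]$ form *cell* $j$. In block $l$, make cell $j$ active if the $l$-th most significant of the $L$ binary digits of $j$ is one. Cells $j$ and $2r-1-j$ have equal size and complementary digits. Exactly $D/2$ coordinates are therefore active in each block, and permutation matrices $Q_l$ implement this choice.

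Write $(c^-(i),c^+(i)]$ for the cell containing $i$. Let $\sigma^2(i|k)$ be the residual variance of $x_i$ after linear regression on $x_1,\dots,x_k$.

**Proposition 2** (Proof in Appendix A.3). *After these $L$ blocks, $x_i$ has been replaced by its standardized residual on $x_1,\dots,x_{c^-(i)}$. If the coordinates are first permuted uniformly at random, then*
$$\mathbb E[\mathcal S(\Sigma_L)]=\sum_{k=1}^{D-1}\delta_k\,\big(c^+(k)-k\big),\qquad \delta_k=\tfrac12\,\mathbb E\log\frac{\sigma^2(D|k-1)}{\sigma^2(D|k)}\ge0.\tag{4}$$

If $2^L\ge D$, all cells can have size at most one. So **$\lceil\log_2D\rceil$ fixed permutations whiten every covariance exactly**. For smaller depth, we place the cuts on a randomly shifted geometric grid. The outcome involves the function
$$\psi(y)=\int_0^1(1-e^{-yu})\,du=1-\frac{1-e^{-y}}y.$$

**Theorem 1** (Proof in Appendix A.4). *Let $L\ge2$, $h>0$ and $y=\log\big(1+\frac D{2h}\big)/(2^{L-1}-1)$. There is a schedule of permutations such that every $\Sigma$ with trace $D$ and condition number at most $\kappa$ satisfies*
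$$\mathbb E[\mathcal S(\Sigma_L)]\le\alpha\,\psi(y)\,\mathcal S(\Sigma).$$
*Here $\alpha$ is any of $1+h$, $\ 1+2\kappa h/D$ and, if $hy<1$, $\ 1/(1-hy)$.*

Taking $h=1/2$ and using $\psi(y)\le y/2$ gives, regardless of the condition number,
$$\mathbb E[\mathcal S(\Sigma_L)]\le\frac{3\log(D+1)}{2(2^L-2)}\,\mathcal S(\Sigma).$$
In the dimension $D=784$ of the EMNIST experiments in [1], seven blocks leave less than 8% of the loss in expectation, for every covariance.

## 5 Optimal convergence rate

### 5.1 Lower bounds for all rotations

General rotations can mix cells and can tilt the active subspace by arbitrarily small angles. They also do not commute with ActNorm. We show that this freedom gains nothing asymptotically.

A linearization at the identity already limits the rate to one half per block, in every dimension.

**Proposition 3** (Proof in Appendix A.5). *For all $D$, $L$ and $\kappa>1$, we have $R(D,L,\kappa)\ge2^{-L}-(2L+1)/D$.*

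Far from the identity, a further factor $\log\kappa$ is lost. This is our main lower bound.

**Theorem 2** (Proof in Appendix A.6). *Let $\kappa>5$ and $2^L\kappa\le10^{-8}D/\log^3D$. Fix arbitrary $Q_1,\dots,Q_L\in O(D)$ and draw $v$ uniformly from the unit sphere. With probability at least $1-9/D$, the input (2) yields*
$$\mathcal S(\Sigma_L)\ \ge\ \tfrac12\log(\kappa/5)\ \psi\big(2^{1-L}\log(\kappa/5)\big).$$

A coupling preserves the determinant and at most doubles the rank of a perturbation. It can lower $\mathcal S$ only by spreading the small eigenvalue over twice as many directions. The difficulty is ActNorm, which changes the determinant, destroys the low rank, and removes a small eigenvalue entirely if its eigenvector is a coordinate axis. The proof shows that, for most $v$, the rotations fail to bring the perturbation near an axis.

### 5.2 Sharp rate

The two theorems meet.

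**Theorem 3** (Proof in Appendix A.7). *Let $m=\min\{\kappa,D/2^L\}$. Along any sequence of parameters with $D\to\infty$, $\kappa\to\infty$ (the value $\kappa=\infty$ is allowed) and $\log(D/2^L)/\log\log D\to\infty$,*
$$R(D,L,\kappa)=(1+o(1))\ \psi\big(2^{1-L}\log m\big).$$

The condition on the depth holds, for instance, whenever $L\le(1-\varepsilon)\log_2D$ with fixed $\varepsilon>0$. There are two regimes:

- If $2^L\ll\log m$, then $R\to1$. In particular, no schedule has a rate below one that is independent of both the data and the dimension.
- If $2^L\gg\log m$, then $R\sim2^{-L}\log m$.

So **the 50% rule of [1] can be made a worst-case guarantee after a delay of $\log_2\log m$ blocks, and the delay cannot be shortened**.

### 5.3 Deterministic and data-dependent rotations

The guarantees so far average over the rotations. One may instead ask for one choice that serves all inputs, or compute the rotations from $\Sigma$. As noted in [1], the PCA rotation whitens in a single block. That rotation is a discontinuous function of $\Sigma$, and the discontinuity turns out to be essential.

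**Theorem 4** (Proof in Appendix A.8). *Let $2^{L+1}\le D$, and let $Q_1,\dots,Q_L$ be continuous functions of the input covariance. For every finite $\kappa>1$ there is a $v$ such that the input (2) yields*
$$\mathcal S(\Sigma_L)\ge\tfrac12\log\kappa-\tfrac14L(L+1)D\log D.$$
*Consequently, $\sup_\Sigma\mathcal S(\Sigma_L)/\mathcal S(\Sigma)=1$.*

If $D$ is a power of two, the best worst-case ratio among these rules thus **drops from one to zero exactly at depth $\log_2D$**, by Proposition 2.

## 6 Conclusion

We determined how far the whitening guarantee of [1] can be improved under block-wise training. Removing a fixed fraction of the loss of every covariance takes $\log_2\log D+O(1)$ blocks with the best random rotations. It takes $\log_2D+O(1)$ blocks with the best deterministic or continuously adapted rotations. With independent Haar rotations, no finite depth suffices.

The constant $10^{-8}$ in Theorem 2 is not optimized, so that theorem is informative only in very high dimension. Theorems 1 and 4 and Proposition 3 have no such restriction. We have not determined the sharp rate for bounded $\kappa$, or for depths within $O(\log\log D)$ of $\log_2D$.

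## References

[1] F. Draxler, C. Schnörr, U. Köthe. Whitening convergence rate of coupling-based normalizing flows. NeurIPS 2022. arXiv:2210.14032.

[2] F. Draxler, L. Kühmichel, A. Rousselot, J. Müller, C. Schnörr, U. Köthe. On the convergence rate of Gaussianization with random rotations. ICML 2023. arXiv:2306.13520.

[3] I. Detherage, R. Shah. Matrix factorizations with uniformly random pivoting. arXiv:2505.02023.

[4] F. Koehler, V. Mehta, A. Risteski. Representational aspects of depth and conditioning in normalizing flows. ICML 2021. arXiv:2010.01155.

[5] J. Urschel. Representing the special linear group with block unitriangular matrices. arXiv:2305.00485.

[6] C. Gao, J. Isaacson, C. Krause. i-flow: High-dimensional integration and sampling with normalizing flows. arXiv:2001.05486.

[7] H. Lavenant, G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544.

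[8] S. Chen, K. Cong, J. Li. Optimal inference schedules for masked diffusion models. arXiv:2511.04647.

[9] Y. Zhao, C. Cai. Adaptation to intrinsic dependence in diffusion language models. arXiv:2602.20126.

[10] M. J. Wainwright. The data geometry of masking diffusion: Certified-optimal schedules via unmasking growth complexity. arXiv:2608.13520.

## Appendix A: Detailed proofs

### A.1 Preliminaries

We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Elementary calculus gives
$$s(\lambda)\ge\frac{(\lambda-1)^2}{4\max\{1,\lambda\}}\quad(\lambda>0),\qquad s(\lambda)\le\frac{(\lambda-1)^2}4\quad(\lambda\ge1).\tag{5}$$
The map $\mathcal C$ preserves the determinant and does not increase the trace, so $\mathcal S(\mathcal C(A))\le\mathcal S(A)$. For a positive diagonal matrix $\Delta$,
$$\mathcal S(\Delta^{-1/2}A\Delta^{-1/2})=\mathcal S(A)-\sum_is(A_{ii})+\sum_is(A_{ii}/\Delta_{ii}).\tag{6}$$

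The output of a block is unchanged when its input is multiplied by a scalar. For the input (2), we therefore start the recursion at $\Sigma_0=(I+(\kappa-1)vv^\top)^{-1}$. As $\Sigma_L$ has trace $D$,
$$\mathcal S(\Sigma_L)=-\tfrac12\log\det\Sigma_L=\tfrac12\log\kappa+\tfrac12\sum_{l=1}^L\log\det\Delta_l.\tag{7}$$

Let $\mathcal P(A)=A_{pp}\oplus A_{aa}$.

**Lemma 1.** *For $\Sigma\succ0$ we have $\mathcal C(\Sigma)^{-1}\preceq\mathcal P(\Sigma^{-1})$. If moreover $\Sigma\preceq G$ and $Z=\Sigma^{-1}-G^{-1}$, then $G-\Sigma\preceq GZG$ and*
$$0\preceq\mathcal C(\Sigma)^{-1}-\mathcal C(G)^{-1}\preceq\mathcal P(NZN^\top),\qquad N=\begin{pmatrix}I&G_{pp}^{-1}G_{pa}\\0&I\end{pmatrix}.$$
*In particular, $\mathcal C(G)-\mathcal C(\Sigma)$ is positive semidefinite, with at most twice the rank of $G-\Sigma$.*

*Proof.* For $A\succ0$ we have $\mathcal C(A)^{-1}=(A_{pp})^{-1}\oplus(A^{-1})_{aa}$ and
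$$z^\top(A_{pp})^{-1}z=\min_w\,(z,w)^\top A^{-1}(z,w).$$
Taking $w=0$ gives the first claim. The second follows from $GZG-(G-\Sigma)=(G-\Sigma)\Sigma^{-1}(G-\Sigma)$.

The active block of $\mathcal C(\Sigma)^{-1}-\mathcal C(G)^{-1}$ is $Z_{aa}=(NZN^\top)_{aa}$. The passive block is positive semidefinite because the minimum is monotone in $A^{-1}$. For $A=G$, the minimizer is $N^\top(z,0)$. Inserting this vector for $A=\Sigma$ gives the upper bound.

Finally, $\mathcal P$ at most doubles the rank, and $A-B$ has the same rank as $B^{-1}-A^{-1}$. ∎

**Fixed frame.** From Appendix A.5 on, we rotate the basis instead of the data. *Basis $l$* consists of the rows of $Q_l\cdots Q_1$. We write $\mathcal C_l$, $\mathcal P_l$ and $\operatorname{Diag}_l$ for the operations in this basis, and $\Pi_l,\bar\Pi_l$ for its passive and active projections. Then (1) reads $\Sigma_l'=\mathcal C_l(\Sigma_{l-1})$ and $\Delta_l=\operatorname{Diag}_l\Sigma_l'$. The splitting
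$$\operatorname{sp}_l(Y)=[\Pi_lY,\ \bar\Pi_lY]$$
doubles the number of columns of $Y$. It is linear, preserves $\|\cdot\|_F$, and satisfies $\operatorname{sp}_l(Y)\operatorname{sp}_l(Y)^\top=\mathcal P_l(YY^\top)$.

### A.2 Proof of Proposition 1

Let $A\succeq0$ have kernel spanned by a vector $w\neq0$. For a Haar rotation $Q$, all entries of $Qw$ are almost surely nonzero. The passive block of $QAQ^\top$ is then invertible, and its Schur complement has kernel spanned by $(Qw)_a$. Since $D\ge4$, this kernel contains no coordinate vector, so the diagonal is positive. Hence (1) is defined and continuous at $A$, and its output again has a one-dimensional kernel.

Apply this $L$ times, starting from $\lim_{\kappa\to\infty}\Sigma_0=I-vv^\top$. Almost surely, each $\Delta_l$ has a positive definite limit, and (7) gives $\mathcal S(\Sigma_L)=\frac12\log\kappa-O(1)$. Since $\mathcal S(\Sigma_L)\le\mathcal S(\Sigma_v)\le\frac12\log\kappa$, dominated convergence finishes the proof. ∎

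### A.3 Proof of Proposition 2

View the centered variables $x_i$ as vectors, with the covariance as inner product. Put $V_k=\operatorname{span}(x_1,\dots,x_k)$. Cells that share their first $l$ digits form an interval $(b,b']$. We claim that after $l$ blocks, each $i\in(b,b']$ carries a positive multiple of the residual of $x_i$ on $V_b$.

This holds for $l=0$. If it holds for $l$, the variables of $(b,b']$ span $V_{b'}\ominus V_b$, so different intervals are orthogonal. In block $l+1$, the passive part of $(b,b']$ is an initial segment $(b,c]$, whose variables span $V_c\ominus V_b$. Regression on all passive variables therefore leaves each $i\in(c,b']$ with a multiple of its residual on $V_c$. ActNorm only rescales, and the claim follows.

The resulting map is triangular, and $\det\Sigma=\prod_i\sigma^2(i|i-1)$. Hence
$$\mathcal S(\Sigma_L)=\tfrac12\sum_i\log\frac{\sigma^2(i|c^-(i))}{\sigma^2(i|i-1)}.$$
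Under a uniform permutation, $\mathbb E\log\sigma^2(i|k)$ is the same for all $i>k$. The contribution of $i$ thus has expectation $\sum_{c^-(i)<k<i}\delta_k$. Each $\delta_k$ occurs $c^+(k)-k$ times, which gives (4). Further regressors cannot increase a residual variance, so $\delta_k\ge0$. ∎

### A.4 Proof of Theorem 1

Telescoping gives
$$\sum_k\delta_k(D-k)=\tfrac12\Big(\sum_i\log\Sigma_{ii}-\log\det\Sigma\Big)\le\mathcal S(\Sigma),\tag{8}$$
$$D\sum_k\delta_k=\tfrac12\sum_i\log\big(\Sigma_{ii}(\Sigma^{-1})_{ii}\big)\le\tfrac12\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}\le2\kappa\,\mathcal S(\Sigma).\tag{9}$$
Here we applied $\log t\le t-1$ to each diagonal entry. The last step uses (5) and $\lambda_i\ge1/\kappa$.

Draw $u$ uniformly from $(0,1)$, independently of the permutation, and set
$$\xi_j=h\big(e^{y(j-u)}-1\big),\qquad 0\le j\le r.$$
Then $\xi_0<0<\xi_1$ and $\xi_{r-1}<D/2<\xi_r$. Put $c_j=\lceil\xi_j\rceil$ for $0<j<r$. The remaining cuts are determined by (3). We claim that for each $k<D$,
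$$c^+(k)-k\le(D-k+h)\big(1-e^{-yu_k}\big)\quad\text{with $u_k$ uniform on }[0,1].\tag{10}$$
In both cases below, $u_k$ is uniform because the points $\log(\xi_j+h)$ form a uniformly shifted grid of spacing $y$.

- Let $k>D/2$ and $d=D-k$. Let $\xi_j$ be the last grid point not exceeding $d$, and write $\xi_j+h=(d+h)e^{-yu_k}$. Then $\xi_j\le c_j\le d$, and $D-c_j$ is a cut. So $c^+(k)-k\le d-\xi_j$, which is (10).
- Let $k\le D/2$. Let $\xi_j$ be the first grid point above $k-1$, and write $k-1+h=(\xi_j+h)e^{-yu_k}$. With $\xi=\min\{\xi_j,D/2\}$, we have $c_j=\lceil\xi\rceil\ge k$. So $c^+(k)-k\le\xi-(k-1)\le(\xi+h)(1-e^{-yu_k})$. Now use $\xi\le D-k$.

It follows that $\mathbb E[c^+(k)-k]\le(D-k+h)\psi(y)$. Insert this into (4). Since $D-k\ge1$, inequality (8) gives $\alpha=1+h$. Inequalities (8) and (9) together give $\alpha=1+2\kappa h/D$.

Finally, $c^+(k)-k$ is an integer, so by (10) it vanishes unless $(D-k+h)y>1$. For those $k$ we have $(1-hy)(D-k+h)\le D-k$. Then (8) gives $\alpha=1/(1-hy)$. ∎

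### A.5 Proof of Proposition 3

Fix the rotations. The derivative of $\Sigma\mapsto\Sigma_L$ at $I$ is the map
$$\Psi=(\mathcal P_L-\operatorname{Diag}_L)\cdots(\mathcal P_1-\operatorname{Diag}_1)$$
on symmetric matrices. It agrees with the contraction $\Phi=\mathcal P_L\cdots\mathcal P_1$ on all $X$ for which $\operatorname{Diag}_l\mathcal P_{l-1}\cdots\mathcal P_1X=0$ for every $l$. This subspace has codimension at most $LD$. The Hilbert–Schmidt norms therefore satisfy $\|\Psi\|_{HS}^2\ge\|\Phi\|_{HS}^2-LD$.

We bound $\|\Phi\|_{HS}$ by a rank argument that is standard for quantum channels. For a unit vector $v$, the matrix $\Phi(vv^\top)$ has trace one and rank at most $2^L$. For uniform $v$ and symmetric $A$, we have $\mathbb E(v^\top Av)^2=\frac{(\operatorname{tr}A)^2+2\|A\|_F^2}{D(D+2)}$. With $\Phi(I)=I$, this gives
$$2^{-L}\le\mathbb E\|\Phi(vv^\top)\|_F^2=\frac{D+2\|\Phi\|_{HS}^2}{D(D+2)}.$$

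Now take $\Sigma=I+\varepsilon X$, with $X$ uniform on the unit sphere of traceless symmetric matrices. As $\varepsilon\to0$, the ratio $\mathcal S(\Sigma_L)/\mathcal S(\Sigma)\le1$ tends to $\|\Psi X\|_F^2$. Since $\Psi(I)=0$, the average of this limit is
$$\frac{2\|\Psi\|_{HS}^2}{(D-1)(D+2)}\ge\frac{2\|\Psi\|_{HS}^2}{D(D+2)}\ge2^{-L}-\frac{2L+1}{D+2}.$$
Average over the schedule and apply dominated convergence. ∎

### A.6 Proof of Theorem 2

Set
$$\mu^2=\frac{16\kappa\log D}{D},\qquad\beta^2=10L\mu^2\log\kappa,\qquad q=1+2\beta.$$
The hypothesis implies $2^L\le D$ and $\kappa\le D$, and hence $2^L\beta^2\le2.4\cdot10^{-6}$. As $L^4\le21\cdot2^L$, we obtain
$$L^2\beta\le0.01,\qquad2^{L/2}\beta\le0.01,\qquad q^{2L}\le1.05.\tag{11}$$

#### A.6.1 A reference covariance

We follow a second matrix that starts at the identity. It is rescaled by the ActNorm layers *of the actual input*:
$$G_0=I,\qquad G_l'=\mathcal C_l(G_{l-1}),\qquad G_l=\Delta_l^{-1/2}G_l'\Delta_l^{-1/2}.$$
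By Lemma 1, $\Sigma_l'\preceq G_l'$. Moreover, $\det G_l'/\det\Sigma_l'=\kappa$. Our aim is to show that $G_l$ stays close to $I$.

Let $N_l$ be the matrix of Lemma 1 for $G_{l-1}$ in basis $l$. Starting from $U_0=W_0=\sqrt{\kappa-1}\,v$, define
$$U_l'=\operatorname{sp}_l(N_lU_{l-1}),\qquad U_l=\Delta_l^{1/2}U_l',\qquad W_l=\operatorname{sp}_l(W_{l-1}).$$
Induction with Lemma 1 gives $(\Sigma_l')^{-1}-(G_l')^{-1}\preceq U_l'U_l'^\top$, and therefore
$$0\preceq G_l'-\Sigma_l'\preceq(G_l'U_l')(G_l'U_l')^\top.\tag{12}$$
We will approximate $G_l'U_l'$ by $W_l$, which is linear in $v$.

#### A.6.2 The good event

For $0\le j\le l\le L$, define $\Omega_{j,l}$ by
$$\Omega_{l,l}=W_lW_l^\top,\qquad\Omega_{j-1,l}=\mathcal P_j(\Omega_{j,l}).$$
Note that $\Omega_{l-1,l}=\Omega_{l,l}$.

**Lemma 2.** *With probability at least $1-9/D$,*
$$\|\bar\Pi_1v\|^2\ge\tfrac14\qquad\text{and}\qquad\operatorname{Diag}_j\Omega_{j,l}\preceq\mu^2I\quad\text{for all }1\le j\le l\le L.\tag{13}$$

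*Proof.* The variable $\|\bar\Pi_1v\|^2$ has mean $1/2$ and variance $1/(2D+4)$. By Chebyshev's inequality, the first condition fails with probability at most $8/D$.

The maps $\mathcal P_j$ are self-adjoint and preserve positivity and trace. Each diagonal entry in (13) thus equals $(\kappa-1)v^\top Av$ for a deterministic $A\succeq0$ of trace one. The even moments of $\sqrt D\,v_1$ are at most those of a standard normal variable. By convexity,
$$\mathbb E\,e^{Dv^\top Av/4}\le\mathbb E\,e^{Dv_1^2/4}\le\sqrt2.$$
So each entry exceeds $\mu^2$ with probability at most $\sqrt2D^{-4}$. There are at most $D^2$ entries. ∎

#### A.6.3 Control of ActNorm

**Lemma 3.** *On the event (13), for all $1\le l\le L$,*
$$\mathcal S(G_l)\le\frac{l\beta^2}{5L}\qquad\text{and}\qquad\|\Delta_l-I\|_F\le2\beta.$$

*Proof.* By (5), a matrix with $\mathcal S(A)\le\beta^2/5$ has all eigenvalues below $5/4$. Applying (5) again,
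$$\mathcal S(A)\le\beta^2/5\quad\Longrightarrow\quad\|A-I\|_F\le\beta.\tag{14}$$

Assume the lemma for all indices below $l$. For $j\le l$, the matrices $G_{j-1}$ and $G_j'$ then satisfy (14), and so $\|G_j'\|,\|N_j\|\le q$. For $j<l$, we have $\|\Delta_j^{\pm1/2}-I\|_F\le2\beta$.

For $\Omega=YY^\top$, define the seminorm $\|A\|_\Omega=\|AY\|_F=(\operatorname{tr}A\Omega A^\top)^{1/2}$. It satisfies $\|BA\|_\Omega\le\|B\|\,\|A\|_\Omega$. As $\Delta_j$ is diagonal in basis $j$, (13) gives
$$\|\Delta_j^{\pm1/2}-I\|_{\Omega_{j,k}}\le2\beta\mu\qquad(j<l,\ j\le k).\tag{15}$$

*Step 1: the reference acts on $W_k$ almost as the identity.* Let $j\le l$, $G=G_{j-1}$ and $X=G-I$. In basis $j$,
$$G_j'-I=\Pi_jX\Pi_j+KX\bar\Pi_j,\qquad K=\begin{pmatrix}0&0\\-G_{ap}G_{pp}^{-1}&I\end{pmatrix},\qquad\|K\|\le q.$$
The two summands have orthogonal ranges. For every $\Omega\succeq0$, therefore,
$$\|G_j'-I\|_\Omega^2\le\|X\|_{\Pi_j\Omega\Pi_j}^2+q^2\|X\|_{\bar\Pi_j\Omega\bar\Pi_j}^2\le q^2\|G_{j-1}-I\|_{\mathcal P_j(\Omega)}^2.\tag{16}$$
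With $\Lambda=\Delta_j^{-1/2}$, we also have
$$G_j-I=\Lambda(G_j'-I)+(\Lambda G_j'+I)(\Lambda-I).$$
For $j<k\le l$, (15) and (16) now give
$$\|G_j-I\|_{\Omega_{j,k}}\le q^2\|G_{j-1}-I\|_{\Omega_{j-1,k}}+4.1\,\beta\mu.$$
Iterate from $G_0=I$ up to $j=k-1$, using (11) and $\Omega_{k-1,k}=W_kW_k^\top$. Together with one more use of (16), this yields
$$\|(G_{k-1}-I)W_k\|_F\le5L\beta\mu,\qquad\|(G_k'-I)W_k\|_F\le5L\beta\mu\qquad(k\le l).\tag{17}$$

*Step 2: $G_l'U_l'$ is close to $W_l$.* The inverse of the passive block of $G_{k-1}$ has norm at most $2$. The columns of $\bar\Pi_kW_{k-1}$ are among those of $W_k$. Hence, for $k\le l$,
$$\|(N_k-I)W_{k-1}\|_F\le2\|(G_{k-1}-I)\bar\Pi_kW_{k-1}\|_F\le10L\beta\mu.$$
Since $\operatorname{sp}_k$ is a linear isometry, this and (15) give
$$\begin{aligned}\|U_k'-W_k\|_F&\le q\|U_{k-1}-W_{k-1}\|_F+10L\beta\mu&&(k\le l),\\ \|U_k-W_k\|_F&\le q\|U_k'-W_k\|_F+2\beta\mu&&(k<l).\end{aligned}$$
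Thus $\|U_l'-W_l\|_F\le13L^2\beta\mu$. By (17) and (11),
$$\|G_l'U_l'-W_l\|_F\le20L^2\beta\mu\le\mu.$$

*Step 3: closing the induction.* We work in basis $l$. By (13), each row of $W_l$ has norm at most $\mu$, so each row of $G_l'U_l'$ has norm at most $2\mu$. By (12), the numbers $\rho_i=(G_l'-\Sigma_l')_{ii}$ lie in $[0,4\mu^2]$.

The eigenvalues $\nu_i$ of $(G_l')^{-1/2}\Sigma_l'(G_l')^{-1/2}$ lie in $(0,1]$ and have product $1/\kappa$. Therefore
$$\sum_i\rho_i\le\|G_l'\|\sum_i(1-\nu_i)\le q\log\kappa,\qquad\sum_i\rho_i^2\le5\mu^2\log\kappa=\frac{\beta^2}{2L}.$$
As $(\Delta_l)_{ii}=(G_l')_{ii}-\rho_i$, we get $\|\Delta_l-I\|_F\le2\beta$. Finally, (6) and (5) give
$$\mathcal S(G_l)\le\mathcal S(G_l')+\sum_is\Big(1+\frac{\rho_i}{(\Delta_l)_{ii}}\Big)\le\mathcal S(G_{l-1})+\frac25\sum_i\rho_i^2\le\frac{l\beta^2}{5L}.\qquad∎$$

#### A.6.4 Summary

Work on the event (13). In basis 1,
$$\Sigma_1'=(\Sigma_0)_{pp}\oplus\big(I+(\kappa-1)v_av_a^\top\big)^{-1}.$$
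Put $H_1'=(\Sigma_0)_{pp}\oplus I$. Then $\Sigma_1'\preceq H_1'\preceq G_1'=I$. The difference $H_1'-\Sigma_1'$ has rank one, and
$$\det H_1'/\det\Sigma_1'=1+(\kappa-1)\|v_a\|^2\ge\kappa/4.$$
Continue with $H_l=\Delta_l^{-1/2}H_l'\Delta_l^{-1/2}$ and $H_{l+1}'=\mathcal C_{l+1}(H_l)$. With $r=2^{L-1}$, Lemma 1 gives
$$\Sigma_L\preceq H_L\preceq G_L,\qquad\operatorname{rank}(H_L-\Sigma_L)\le r,\qquad\frac{\det\Sigma_L}{\det H_L}\le\frac4\kappa.$$

Order the eigenvalues decreasingly. By Weyl's inequality, $\lambda_i(\Sigma_L)\ge\lambda_{i+r}(H_L)$ for $i\le D-r$. By Lemma 3 and (14), $\|G_L-I\|_F\le\beta$. Hence
$$\prod_{i>D-r}\lambda_i(\Sigma_L)\le\frac{\det\Sigma_L}{\det H_L}\prod_{i\le r}\lambda_i(H_L)\le\frac4\kappa\prod_{i\le r}\lambda_i(G_L)\le\frac4\kappa e^{\sqrt r\beta}\le\frac5\kappa.$$
The function $y\mapsto s(e^{-y})$ is convex on $\mathbb R$. For $y>0$ it is increasing and equals $\frac12y\psi(y)$. With $\tau=\log(\kappa/5)$, Jensen's inequality over the $r$ smallest eigenvalues yields
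$$\mathcal S(\Sigma_L)\ge r\,s(e^{-\tau/r})=\tfrac12\tau\,\psi(\tau/r).\qquad∎$$

### A.7 Proof of Theorem 3

Put $\tau=\log m\to\infty$ and $r=2^{L-1}$. The function $\psi$ is increasing and concave with $\psi(0)=0$, so $\psi(ty)\le t\psi(y)$ for $t\ge1$. Its integral form also gives $\psi(y)\ge\frac12(1-e^{-y})$.

*Lower bound.* Let $\kappa_0=\min\{\kappa,\,10^{-8}D/(2^L\log^3D)\}\le m$ and $\tau_0=\log(\kappa_0/5)$. The hypotheses give $\tau_0/\tau\to1$. Given a schedule, apply Theorem 2 with $\kappa_0$ to each of its realizations. By Fubini's theorem, some fixed $v$ satisfies
$$\mathbb E[\mathcal S(\Sigma_L)]\ge(1-9/D)\,\tfrac12\tau_0\,\psi(\tau_0/r).$$
Since $\mathcal S(\Sigma_v)\le\tau/2$, we obtain $R\ge(1-9/D)(\tau_0/\tau)^2\,\psi(\tau/r)$.

*Upper bound.* For $L=1$, use $R\le1$ and $\psi(\tau)\to1$. For $L\ge2$, apply Theorem 1 with $h=D/(2m\tau^2)$. Then $y=\tau_1/(r-1)$, where $\tau_1=\log(1+m\tau^2)=(1+o(1))\tau$.

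If $m=\kappa$, take $\alpha=1+\tau^{-2}$. Otherwise $h=r/\tau^2$, so $hy\le2\tau_1/\tau^2\to0$, and we take $\alpha=1/(1-hy)$. In both cases $R\le(1+o(1))\,\psi(\tau/(r-1))$. It remains to note that
$$\psi\Big(\frac\tau{r-1}\Big)-\psi\Big(\frac\tau r\Big)\le\big(1-e^{-\tau/r}\big)\Big(\frac r\tau-\frac{r-1}\tau\Big)\le\frac2\tau\,\psi\Big(\frac\tau r\Big).\qquad∎$$

### A.8 Proof of Theorem 4

The bases and the matrices $\Delta_l$ are continuous functions of $\Sigma_v$. They are thus continuous and even in $v$. Define
$$Y_0=\sqrt{\kappa-1}\,v,\qquad Y_l'=\operatorname{sp}_l(Y_{l-1}),\qquad Y_l=\Delta_l^{1/2}Y_l'.$$
The matrix $Y_l'$ has $2^l$ columns and is continuous and odd in $v$. Since $\operatorname{tr}\Delta_l\le\operatorname{tr}\Sigma_{l-1}\le D$, we have $\Delta_l\preceq DI$. Induction with the first claim of Lemma 1 gives
$$(\Sigma_l')^{-1}\preceq D^{l-1}I+Y_l'Y_l'^\top,\qquad\Sigma_l^{-1}\preceq D^lI+Y_lY_l^\top.$$

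Let $\mathbf 1_l$ be the sum of the vectors of basis $l$. The map
$$v\mapsto\big(\mathbf 1_1^\top Y_1',\dots,\mathbf 1_L^\top Y_L'\big)\in\mathbb R^{2^{L+1}-2}$$
is continuous and odd. By the Borsuk–Ulam theorem, every continuous odd map from the unit sphere of $\mathbb R^D$ to $\mathbb R^n$ with $n<D$ has a zero. Choose such a zero $v$.

For this $v$ we have $\mathbf 1_l^\top(\Sigma_l')^{-1}\mathbf 1_l\le D^l$. For each vector $e$ of basis $l$, the Cauchy–Schwarz inequality gives
$$1=(e^\top\mathbf 1_l)^2\le(e^\top\Sigma_l'e)\,D^l.$$
So $\Delta_l\succeq D^{-l}I$, and (7) gives the stated bound. The claim about the supremum follows from $\mathcal S(\Sigma_v)\le\frac12\log\kappa$ by letting $\kappa\to\infty$. ∎
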